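# Generalization in Neural Operators without Covering Numbers: Generic Orthogonal Bases and Arbitrarily Many Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators (NOs) alternate pointwise activations with linear layers that act mode by mode in an orthogonal basis. A known generalization bound controls them through spectral norms and a covering number of the input space. That covering number can be exponential in the grid size, and the standard alternatives grow with the number of modes. We show that both costs disappear for a generic basis. Prescribe any $k$ modes on a grid of $N$ points, complete them at random to an orthonormal basis, and train all $N$ modes. For every distribution of bounded data, all but a $2^{-N}$ fraction of the completions give a uniform generalization gap of

$$\tilde O\Big(\max(1,\Lambda)^2L^2h^{9/8}\big((k/n)^{1/6}+n^{-1/8}\big)\Big).$$

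Here $n$ is the sample size, $L$ the depth, $h$ the channel width and $\Lambda$ the product of spectral norms. The bound does not depend on $N$, and neither the data nor the activation need be smooth. At fixed accuracy, the required sample size is linear in $k$ up to logarithms, which is optimal. The result extends to super-resolution on irregular domains.

## 1 Introduction

Neural operators learn maps between function spaces, such as solution maps of partial differential equations. The Fourier NO [2] assigns a trainable matrix to each frequency, and other models do the same with polynomials or wavelets. Since these models are meant to work at any resolution, their statistical guarantees should survive when the grid is refined and modes are added.

The work [1] treats all orthogonal bases together. Its main theorem bounds the generalization gap through spectral norms, without counting modes. It pays instead for a covering number of the inputs, so its rate is only logarithmic on Hölder balls. Parameter counting and Frobenius-norm bounds give polynomial rates, but they deteriorate as modes are added.

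For the Fourier basis some such cost is unavoidable (Proposition 3.1). In this paper, we prove that bases with this defect are exceptional. For any fixed data distribution, modes in general position can be added without limit, and only the prescribed modes enter the sample complexity. The basis is drawn once and shared by all layers. The bound is uniform over the weights, which may depend arbitrarily on both the basis and the sample.

## 2 Preliminary

### 2.1 Notation & Problem Definition

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_F$ for the spectral and Frobenius norms. For matrices with $N$ rows, put

$$\|X\|=N^{-1/2}\|X\|_F,\qquad \|X\|_*=N^{-1/2}\|X\|_2,\qquad \langle X,Y\rangle=X^\top Y/N .$$

A *frame* is a matrix with $\langle X,X\rangle=I$. The letters $C,\kappa$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

**Problem Definition.** The grid is any set of $N$ points. An example $z=(f,g)$ consists of an input and a label in $\mathbb R^{N\times h}$, padded with zero channels if necessary. Every row of $f$ and $g$ has norm at most $1$. The law $\mu$ of $z$ is otherwise arbitrary, so labels may be noisy. Given i.i.d. examples $z_1,\dots,z_n$, define

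$$\mathcal L_{\rm train}(\theta)=\frac1n\sum_{i}\|\mathcal G_\theta(f_i)-g_i\|^2,\qquad \mathcal L_{\rm test}(\theta)=\mathbb E\|\mathcal G_\theta(f)-g\|^2 .$$

### 2.2 Neural Operators and Their Bases

**Overall Model.** We use the model of [1]. Let $\phi_1,\dots,\phi_N$ be orthonormal, so that $\Phi=N^{-1/2}(\phi_1,\dots,\phi_N)$ is an orthogonal matrix. The layer $\mathcal T_l$ multiplies the coefficient $\langle X,\phi_j\rangle\in\mathbb R^h$ of its input $X$ by $B_{l,j}+W_l$. All $N$ matrices $B_{l,j}$ may be nonzero. The network is

$$\mathcal G_\theta=\mathcal T_L\circ\sigma\circ\cdots\circ\sigma\circ\mathcal T_1,$$

where $\sigma$ acts entrywise, is $1$-Lipschitz and has $\sigma(0)=0$. Set

$$\Lambda=\prod_{l=1}^L\max_j\{\|B_{l,j}+W_l\|_2,\|W_l\|_2\},\qquad \bar\Lambda=\max(1,\Lambda).$$

**Generic Completion.** Fix any orthonormal $\phi_1,\dots,\phi_k$, where $0\le k\le N$. These are the *prescribed modes*, for example the lowest Fourier modes. A *generic completion* is a uniformly random orthonormal basis of their orthogonal complement.

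## 3 Theory

Theorem 3.1 of [1] bounds the gap, with probability $1-\delta$, by

$$\Lambda\gamma+\ell_{\max}\sqrt{\frac{2\mathcal N(\gamma/2)\log2+2\log(1/\delta)}{n}}, \tag{1}$$

where $\mathcal N$ is the covering number of the input set and $\ell_{\max}$ bounds the loss. We first record two costs that any improvement must keep.

**Proposition 3.1.** *Suppose that (i) $n\le k/2$ and the prescribed modes have entries bounded by $\sqrt2$, as real Fourier modes do, or (ii) $n\le h/2$. Then there is a distribution $\mu$ with the following property. For every completion and every sample, some one-layer NO with $\Lambda\le1$ has $\mathcal L_{\rm train}=0$ and $\mathcal L_{\rm test}\ge1/4$.*

### 3.1 Generalization of NOs

**Theorem 3.1.** *(Generalization bound for generic bases) Fix $N,L,h$, the $k$ prescribed modes and $\mu$. With probability at least $1-2^{-N}$, the generic completion has the following property. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample, all weights $\theta$ and all admissible activations $\sigma$ satisfy*

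$$|\mathcal L_{\rm test}(\theta)-\mathcal L_{\rm train}(\theta)|\le C\bar\Lambda^2\left[L^2h^{9/8}\sqrt{\log(3Lhn)}\left(\Big(\frac kn\Big)^{1/6}+\frac1{n^{1/8}}\right)+\sqrt{\frac{\log(2/\delta)}n}\right]. \tag{2}$$

The proofs are in Appendix A. The argument for Theorem 3.1 has two steps.

First, run the network on a few training examples and record how $\Phi$ acted on the vectors encountered. Averaging over the unrecorded part of $\Phi$ barely changes the losses on the sample. This holds for all weights at once, because concentration on the orthogonal group gains a factor $N$ in the exponent, which offsets the $NLh^2$ parameters.

Second, the averaged loss is determined by a recursion involving only averages over rows. Sampling rows then gives an approximating network whose size does not depend on $N$.

### 3.2 Super-resolution Error

Let $\Omega$ be any domain with a probability measure, divided into $N$ cells of equal measure. Identify grid functions with functions constant on cells, and let $\Pi$ denote averaging over cells. The NO acts on $L^2(\Omega;\mathbb R^h)$, with $\mathcal T_l$ equal to $W_l$ on the orthogonal complement of the $\phi_j$.

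Let $f,g$ be random functions on $\Omega$, bounded pointwise by $1$. We train on $(\Pi f,\Pi g)$ and test with $\mathcal L_{\text{test-sr}}(\theta)=\mathbb E\|\mathcal G_\theta(f)-g\|_{L^2}^2$.

**Theorem 3.2.** *(Super-resolution error) Let $\gamma^2=\mathbb E(\|f-\Pi f\|_{L^2}^2+\|g-\Pi g\|_{L^2}^2)$. On the event of Theorem 3.1, $|\mathcal L_{\text{test-sr}}(\theta)-\mathcal L_{\rm train}(\theta)|$ is at most $6\bar\Lambda^2\gamma$ plus the right side of (2).*

In (1), reducing $\gamma$ increases the statistical term. Here the partition can be refined without changing that term.

## 4 Implication and Application of the Theory

**Tighter Bound.** Fix $L,h,\Lambda$ and a small target gap, and train all $N$ modes on bounded data. The available methods require the following worst-case sample sizes.

| Method | Sample size |
|---|---|
| Covering the inputs [1] | $e^{\Theta(N)}$ |
| Frobenius and spectral norms [11] (scalar outputs) | $\tilde O(N^2)$ |
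| Covering the parameters, as in [5, 6] | $\tilde O(N)$ |
| Theorem 3.1 (generic completion) | $\tilde O(k+1)$ |

For an $s$-Hölder ball in $d$ dimensions, $\log\mathcal N(\gamma)$ has order $\gamma^{-d/s}$. Uniformly over grids, (1) therefore gives the rate $(\log n)^{-s/d}$. For $k\le n^{1/4}$, (2) gives $\tilde O(n^{-1/8})$, whatever $s$ and $d$ are.

**Choice of Orthogonal Basis.** The bound (1) is the same for every basis. Our results separate bases. Guaranteeing a small gap with all Fourier modes requires order $N$ samples. With $k$ Fourier modes and a generic completion, order $k$ samples are necessary and, up to logarithms, sufficient. The second model contains the usual $k$-mode NO, so its best approximation error is no larger than that model's.

**Scope.** Unlike (1), the bound (2) depends polynomially on depth and width, and assumes pointwise bounded data and $\sigma(0)=0$. By Proposition 3.1, some power of the width is necessary, and the exceptional set of bases cannot be removed. That set depends on $\mu$. For a fully prescribed basis, parameter counting is better than (2). We do not know whether the exponents $1/6$ and $1/8$ are optimal. We also do not claim that generic modes approximate a given operator as well as Fourier modes do.

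## 5 Related Work

**Theory of Neural Operators.** The bound (1) rests on algorithmic robustness [3]. The Rademacher bounds of [4] and the entropy arguments of [5, 6] depend on the frequency cutoff or on norms summed over modes. Other results use additional structure: Lipschitz kernels [9], a fixed Picard iteration [7], or linear targets that are compressible in wavelets [8]. To our knowledge, no earlier bound for deep NOs uses only spectral norms while being independent of the modes, the grid and the regularity of the data.

**Norm-Based Bounds.** Spectral norms alone do not give size-independent bounds for general networks [12], and further norms are used in [10, 11]. Our compression step is closest to Shamir [11], who samples coordinates by importance and covers the rescaled activations. Both devices appear below. That argument requires bounded Frobenius norms, whereas an NO layer of spectral norm $1$ can have Frobenius norm $\sqrt{Nh}$.

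**Random Matrices.** Conditioning on a few observations follows the idea of the pinning lemmas [13, 14]. Offsetting a parameter count by concentration appears in [15], where the randomness is in the data. Sequential conditioning of Haar matrices and state evolution come from approximate message passing [16, 17]. Our regression recursion and Gram–Schmidt coupling parallel those of Reeves [18] for Gaussian matrices. The bounds there grow exponentially with the number of steps, which Lemma A.2(b) avoids in our setting.

## 6 Conclusion

For a generic basis, spectral norms control the generalization of NOs at a polynomial rate, with no covering number and no dependence on resolution. Among the modes, only the prescribed ones enter the sample complexity. The optimal exponent remains open, as does the extension to random bases with fast transforms.

## A Proof of Theory

### A.1 Proof of Proposition 3.1

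Take $g=0$. For (i), let $f$ be uniform on $\{\phi_j/\sqrt2:j\le k\}$, placed in one channel. Set $W_1=0$. Set $B_{1,j}=I$ if mode $j$ is absent from the sample, and $B_{1,j}=0$ otherwise. The training loss vanishes, while at least half of the inputs have loss $1/2$.

For (ii), let $f$ be a constant function whose value is a uniformly random coordinate vector of $\mathbb R^h$. Set $B_{1,j}=0$, and let $W_1$ project onto the coordinates absent from the sample. ∎

### A.2 Proof of Theorem 3.1

**Normalization.** A *normalized network* has matrices $D_{l,j}$ with $\|D_{l,j}\|_2\le1$, $1$-Lipschitz activations $\sigma_l$ vanishing at $0$, and a number $\beta\in[0,1]$. From now on, $\theta$ denotes all of these. With $T=2L$, the network computes

$$X_0=f,\qquad X_t=\psi_t(O_tX_{t-1}),\qquad e_{\theta,\Phi}(z)=\|X_T-\beta g\|\in[0,2].$$

Here $O_t=\Phi^\top$ for odd $t$, and $O_t=\Phi$ for even $t$. The map $\psi_{2l-1}$ applies $D_{l,j}$ to row $j$, $\psi_{2l}=\sigma_l$ for $l<L$, and $\psi_T$ is the identity. Even times belong to *side 0* (the grid), and odd times to *side 1* (the coefficients).

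Let $s_l$ be the $l$th factor of $\Lambda$, and let $a_l=s_1\cdots s_l$. Take $D_{l,j}=(B_{l,j}+W_l)/s_l$, $\sigma_l(x)=\sigma(a_lx)/a_l$ and $\beta=1/\bar\Lambda$, and multiply the last layer by $\Lambda/\bar\Lambda$. If $\Lambda=0$, take $D=0$. The original loss then equals $\bar\Lambda^2e_{\theta,\Phi}^2$, so it suffices to treat normalized networks.

Every step is nonexpansive and fixes $0$. Errors introduced at different steps therefore add, and $e_{\theta,\Phi}(z)$ is $T$-Lipschitz in $\Phi$ for the spectral norm.

**Parameters.** Fix the sample and write $\|F\|_n^2=n^{-1}\sum_iF(z_i)^2$. We may assume $k\le n$, since otherwise (2) is trivial. Let $\lambda=\log(3Lhn)$. For $\varepsilon\in[1/n,1]$ and a large absolute constant $C_0$, set

$$m=\Big\lceil \frac{C_0L^3h^2\lambda}{\varepsilon^2}\Big\rceil,\qquad R=Thm,\qquad M=\Big\lceil\frac{L^4R(k+R)}{\varepsilon^2}\Big\rceil,\qquad \tau=\frac{\varepsilon}{T\sqrt h}.$$

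Thus $R$ has order $L^4h^3\lambda/\varepsilon^2$, and $\log M\lesssim\lambda$. We will prove that, with probability at least $1-e^{-4N\lambda}$ over $\Phi$,

$$\log\mathcal N\big(C\varepsilon,\{e_{\theta,\Phi}\}_\theta,\|\cdot\|_n\big)\lesssim MR\lambda. \tag{3}$$

**Rounding.** Hidden entries have absolute value at most $\sqrt N$. Change each $D_{l,j}$ by at most $\varepsilon/L$, change $\beta$ by at most $\varepsilon$, and change each activation by at most $\tau(1+|x|)$ on $|x|\le\sqrt N$. Then $e_{\theta,\Phi}(z)$ changes by $O(\varepsilon)$ for all $\Phi$ and $z$. This remains true if activations differ between rows.

A net for one matrix has log-size $O(h^2\lambda)$. A net for one activation has log-size $O(\tau^{-1}\log 2N)$, because $s\mapsto e^{-s}\sigma(\pm(e^s-1))$ is $2$-Lipschitz and vanishes at $0$. Hence $\theta$ has a net $\Theta$ with

$$\log|\Theta|\lesssim NLh^2\lambda+L\tau^{-1}\log 2N .$$

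This proves (3) when $N<M$. **Assume from now on that $N\ge M$.** Then $L/\tau\le R\le\sqrt N$, so $\log|\Theta|\lesssim NLh^2\lambda$, with a constant independent of $C_0$.

**Haar measure.** For a pair $U=(U^0,U^1)$ of $N\times\rho$ frames, let

$$\mathcal O(U)=\{\Phi\in SO(N):\Phi U^1=U^0\},$$

with its uniform law. It is an isometric copy of $SO(N-\rho)$. We use two standard facts.

* **(H1)** Let $\rho\le N-2$, and let $v\perp U^1$ have norm $1$. Then $\Phi v$ is uniform on the unit sphere orthogonal to $U^0$. Given $\Phi v$, the matrix $\Phi$ is uniform on the set associated with the extended frames. The same holds for $\Phi^\top$ with the sides exchanged.
* **(H2)** If $\rho\le N/2$ and $F$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb E\exp(\kappa N(F-\mathbb EF)^2)\le2$ [19, Chapter 5].

Changing the sign of a basis vector does not change the network. We may therefore take $\Phi$ uniform on $\mathcal O(U_0)$, where the $k$ columns of $U_0$ are the $\phi_j$ on side 0 and the first $k$ coordinate vectors, scaled by $\sqrt N$, on side 1.

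Define the *averaged loss*

$$P_{\theta,U}(z)=\mathbb E_{\Phi\sim\mathcal O(U)}\,e_{\theta,\Phi}(z).$$

Let $\mathcal P$ consist of all $P_{\theta,U}$ for which $U$ extends $U_0$ by at most $R$ columns. This class is deterministic.

#### Step 1: Reduction to averaged losses

**Lemma A.1.** *With probability at least $1-e^{-4N\lambda}$, every $e_{\theta,\Phi}$ is within $C\varepsilon$ of $\mathcal P$ in $\|\cdot\|_n$.*

*Proof.* Fix $\theta\in\Theta$. Draw independent uniform indices $i_1,\dots,i_m$, and run the network on these examples in order. Each run applies $\Phi$ or $\Phi^\top$ to $Th$ vectors, each determined by earlier results. By (H1), conditionally on the first $s$ runs, $\Phi$ is uniform on some $\mathcal O(U_s)$, where $U_s$ extends $U_0$ by at most $sTh$ columns.

The difference $d_s=(e_{\theta,\Phi}-P_{\theta,U_s})(z_{i_{s+1}})$ is known after run $s+1$. Given the first $s$ runs and $i_{s+1}$, (H2) bounds the expectation of $\exp(\kappa Nd_s^2/T^2)$ by $2$. Therefore

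$$\mathbb E\exp\Big(\frac{\kappa N}{T^2}\sum_{s<m}d_s^2\Big)\le2^m .$$

Now fix $\Phi$ and average over the indices. Since $i_{s+1}$ is independent of $U_s$, the mean of $d_s^2$ is at least $\operatorname{dist}(e_{\theta,\Phi},\mathcal P)^2$. Jensen's and Markov's inequalities give

$$\Pr\big(\operatorname{dist}(e_{\theta,\Phi},\mathcal P)>\varepsilon\big)\le2^me^{-\kappa Nm\varepsilon^2/T^2}\le e^{-\kappa C_0NLh^2\lambda/8}.$$

The last step uses $N\varepsilon^2/L^2\ge R^2$. For large $C_0$, a union bound over $\Theta$ and rounding finish the proof. ∎

#### Step 2: A recursion for a single row

Fix $P_{\theta,U}\in\mathcal P$, with $\rho\le k+R$ columns, and fix an example $z$. A *particle* on side $b$ is a row index on that side, drawn uniformly unless stated otherwise. It carries its row $u\in\mathbb R^\rho$ of $U^b$ and its row maps $\psi_t$. On side 0 it also carries its values of $f$ and $g$. Note that $\mathbb Euu^\top=I$.

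We define $\mathbb R^h$-valued random variables $x_t,y_t,r_t,Z_t$ on side $t\bmod2$. On each side, the $Z_t$ are jointly centered Gaussian and independent of the particle. Sums over $s$ range over $1\le s\le t$ with $s\equiv t\pmod 2$.

Start with $x_0=f$. Given $x_t$, define deterministic matrices $A_t,H_{ts}$ and a residual $r_t$ by least squares:

$$x_t=A_tu+\sum_sH_{ts}Z_s+r_t .$$

On the opposite side, extend the Gaussian family by

$$\mathbb EZ_{t+1}Z_{t'+1}^\top=\mathbb Er_tr_{t'}^\top+\tau^2\mathbf 1_{t=t'}I\qquad(0\le t'\le t,\ t'\equiv t).$$

This covariance is positive definite. Then set

$$y_{t+1}=A_tu+\sum_sH_{ts}r_{s-1}+Z_{t+1},\qquad x_{t+1}=\psi_{t+1}(y_{t+1}). \tag{4}$$

In (4), $u$ belongs to the particle on side $t+1$. Put $v^2=\mathbb E|x_T-\beta g|^2$, with $v\ge0$.

The residual $r_t$ is orthogonal in $L^2$ to $u$ and to every $Z$ on its side. For later $Z$'s this holds because each is a linear combination of earlier ones plus an independent centered term.

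Let $\eta_0,\dots,\eta_{T-1}$ be further independent standard Gaussians in $\mathbb R^h$, with $\eta_t$ on side $t\bmod 2$. On side $b$, list $u$ followed by $T$ blocks. Block $t$ is $Z_t$ if $t\equiv b$, and $r_{t-1}+\tau\eta_{t-1}$ otherwise.

The two lists have the same positive definite second-moment matrix. Gram–Schmidt in $L^2$ therefore applies the same triangular transformation to both. Call the result $\xi=(u,\chi)$, where $\chi\in\mathbb R^{Th}$. The vector $u$, the $Z$ blocks and the residual blocks form three mutually orthogonal groups, so they are not mixed. In particular, the coordinates $\zeta$ of $\chi$ that come from the $Z$ blocks are independent standard Gaussians.

**Lemma A.2.** *Let $K=L^3/\tau^2$.*

*(a) We have $\mathbb E|x_t|^2\le2$. For $t<T$, there is a matrix $J_t$ with $\|J_t\|_F^2\le2$ such that*

$$J_t\xi=x_t+\tau\eta_t\ \text{ on side }t,\qquad J_t\xi=y_{t+1}+\tau\sum_sH_{ts}\eta_{s-1}\ \text{ on side }t+1 .$$

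*(b) The block lower triangular matrix $H^{(t)}=(H_{ss'})$, indexed by $1\le s,s'\le t$ with $s\equiv s'\equiv t$, has spectral norm at most $1$.*

*(c) On each side there is $Y\ge1$, independent of the particle and with $\mathbb EY^2\lesssim1$, such that*

$$|\chi|^2\lesssim K(|u|^2+Y),\qquad |x_T|^2\lesssim L^3(|u|^2+Y).$$

*Given any particle, the centered fourth moments of $\chi$ and $x_T$ are $O(K^2)$ and $O(L^6)$.*

*Proof.* (a) The two expressions are the same linear combination of the two lists. This defines $J_t$. Taking second moments gives

$$\mathbb E|x_{t+1}|^2\le\mathbb E|y_{t+1}|^2\le\|J_t\|_F^2=\mathbb E|x_t|^2+\tau^2h .$$

Now use $|x_0|\le1$ and $T\tau^2h\le1$. It also follows that $\|A_t\|_F^2\le2$ and $\mathbb E|Z_t|^2\le2$.

(b) We use induction on $t$, the case $t=0$ being empty. Stack the variables of side $t$ with times in $[1,t]$ into vectors $x,y,r,Z$. Keep all coefficients fixed, and shift $Z$ by $aq$, where $q$ is a deterministic vector and $a\to0$. Write $\delta$ for the resulting increments.

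The variable $r_0$ does not change, and $\delta r=\delta x-aH^{(t)}q$. By (4), $\delta y-aq$ is the image of $\delta r$ under a deterministic matrix of norm at most $\|H^{(t-1)}\|_2\le1$. So the total variances satisfy $\operatorname{Var}\delta y\le\operatorname{Var}\delta x$. Also $|\delta x|\le|\delta y|$ pointwise. Hence

$$|\mathbb E\delta x|^2=\mathbb E|\delta x|^2-\operatorname{Var}\delta x\le\mathbb E|\delta y|^2-\operatorname{Var}\delta y=|\mathbb E\delta y|^2 .$$

Since $x$ is Lipschitz in $Z$, differentiating the Gaussian density gives

$$\mathbb E\delta x=a\,\mathbb E[xZ^\top](\mathbb EZZ^\top)^{-1}q+o(a)=aH^{(t)}q+o(a).$$

Thus $\mathbb E\delta r=o(a)$ and $\mathbb E\delta y=aq+o(a)$. It follows that $|H^{(t)}q|\le|q|$.

(c) Let $Z$ and $\eta$ now stack all times on one side. Include $r_0$ in the stack $r_{\le t}$ on side 0. By (b), both $|x_{\le t}|$ and $|r_{\le t}|$ are at most

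$$|r_{\le t-2}|+C\big(1+\sqrt L\,|u|+|Z|\big).$$

They are therefore $O(L(1+\sqrt L|u|+|Z|))$. The same recursion for differences shows that, for a fixed particle, both stacks are $O(L)$-Lipschitz in $Z$.

The residual blocks have second-moment matrix at least $\tau^2I$, so their Gram–Schmidt transformation has norm at most $1/\tau$. The pointwise bounds follow with

$$Y=1+|Z|^2/L+\tau^2|\eta|^2+\tau^2|\zeta|^2 .$$

Gaussian moment bounds give $\mathbb EY^2\lesssim1$. Finally, resample the Gaussians while keeping the particle, and mark the copy by primes. Then $|\chi-\chi'|^2\lesssim K(Y+Y')$ and $|x_T-x_T'|^2\lesssim L^3(Y+Y')$. Jensen's inequality gives the fourth-moment bounds. ∎

#### Step 3: Coupling the recursion to a finite network

A *replica* has $N'\ge\rho+Th+2$ rows on each side. Each row is assigned a particle, with repetition allowed, and a scale $c>0$. The average of $c^2$ on each side is at most $2$. A row uses the maps $y\mapsto c\,\psi_t(y/c)$ and the data $cf,cg$. The replica also has a pair $V$ of $N'\times\rho$ frames. Let $P'(z)$ be its value of $e$, averaged over $\mathcal O(V)$.

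For the analysis, give every row an independent copy of $(Z,\eta)$. For a row variable $a$, let $[a]$ be the matrix of its values. Define

$$\Delta_b=\sqrt{Lh}\,\|V^b-[cu]\|_*+\|[(1-c)\zeta]\|+\big\|\langle[c\xi],[c\chi]\rangle-\mathbb E\xi\chi^\top\big\|_F$$

on side $b$, and

$$\Delta'=\big|\,\|[c(x_T-\beta g)]\|^2-v^2\big| .$$

**Lemma A.3.** $|P'(z)-v|^2\lesssim\varepsilon^2+L^2\,\mathbb E(\Delta_0^2+\Delta_1^2)+\mathbb E\Delta'$.

*Proof.* Obtain $\Xi^b$ from $[c\xi]$ by replacing $[cu]$ with $V^b$ and omitting the factor $c$ in the $\zeta$ columns. Every column after $V^b$ contains a fresh nondegenerate Gaussian vector, so $\Xi^b$ has full column rank almost surely. Let $Q^b$ be its Gram–Schmidt frame.

Consider a column position after the first $\rho$. On one side it holds a $\zeta$ column. This is a standard Gaussian vector, independent of all $\eta$'s and all earlier $\zeta$ columns. Those variables determine the column on the other side, as well as all earlier columns. Conditionally on them, the orthonormalized $\zeta$ column is uniform on the sphere orthogonal to its predecessors.

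This is the sampling rule in (H1). Consequently, a matrix $\Phi'$ drawn uniformly from $\mathcal O(Q)$ is marginally uniform on $\mathcal O(V)$. Let $e'$ be the replica's value of $e$ for $\Phi'$, so that $\mathbb Ee'=P'(z)$.

If $\Delta_0+\Delta_1$ exceeds a small absolute constant, then $|e'-v|\lesssim1\lesssim\Delta_0+\Delta_1$. Suppose it does not. Then $\|[c\chi]\|_*\lesssim1$ and $\|[c\chi]\|\lesssim\sqrt{Lh}$. Expanding the Gram matrix, and using that $V^b$ is a frame, gives

$$\|\langle\Xi^b,\Xi^b\rangle-I\|_F\lesssim\Delta_b .$$

Write $\Xi^b=Q^bS$, with $S$ upper triangular and of positive diagonal. The matrix $S^{-\top}$ is lower triangular, and $|s-1|\le|s-1/s|$ for $s>0$. Hence

$$\|S-I\|_F\le\|S-S^{-\top}\|_F\le\|S^{-1}\|_2\,\|S^\top S-I\|_F\lesssim\Delta_b .$$

It follows that $\|Q^b-[c\xi]\|_*\lesssim\Delta_b$.

Now use $\Phi'Q^1=Q^0$, multiply by $J_t^\top$, and apply Lemma A.2(a). With $O_{t+1}$ formed from $\Phi'$,

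$$\|O_{t+1}[cx_t]-[cy_{t+1}]\|\lesssim\Delta_0+\Delta_1+\tau\|[c\eta_t]\|+\tau\Big\|\Big[c\sum_sH_{ts}\eta_{s-1}\Big]\Big\| .$$

By Lemma A.2(b), each of the last two terms has second moment at most $2\tau^2h=2\varepsilon^2/T^2$.

The replica's row maps are nonexpansive and send $[cy_t]$ to $[cx_t]$. Its output therefore differs from $[cx_T]$ by at most the sum of these $T$ errors. Finally, $\|[c(x_T-\beta g)]\|$ differs from $v$ by at most $\sqrt{\Delta'}$. Squaring and taking expectations proves the lemma. ∎

Our choice of parameters gives

$$KLh\,(k+R)+K^2\lesssim L^2R(k+R)\le\frac{M\varepsilon^2}{L^2},\qquad L^3(k+R)+L^6\lesssim M\varepsilon^4 . \tag{5}$$

**Lemma A.4.** $|P_{\theta,U}(z)-v|\lesssim\varepsilon$.

*Proof.* The original network is the replica in which every particle occurs once, $c=1$ and $V=U$. The first two terms of $\Delta_b$ vanish. The third is the norm of an average of $N$ independent centered matrices.

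Let bars denote means given the particle. Since $u$ is fixed given the particle,

$$\|\xi\chi^\top-\bar\xi\bar\chi^\top\|_F\le2|\bar\xi|\,|\chi-\bar\chi|+|\chi-\bar\chi|^2 .$$

The average of $|\bar\xi|^2$ is at most $\rho+Th$. Lemma A.2(c), (5) and $N\ge M$ give

$$\mathbb E\Delta_b^2\lesssim\frac{(\rho+Th)K+K^2}{N}\lesssim\frac{\varepsilon^2}{L^2}.$$

The same computation for $|x_T-\beta g|^2$ gives $\mathbb E\Delta'^2\lesssim L^6/N\lesssim\varepsilon^4$. Apply Lemma A.3. ∎

#### Step 4: Compression

**Lemma A.5.** $\log\mathcal N(C\varepsilon,\mathcal P,\|\cdot\|_n)\lesssim MR\lambda$.

*Proof.* Fix $P_{\theta,U}$. We construct a random replica with $N'=M^2$ rows. Its particles, scales and frames do not depend on $z$.

*Sampling.* Let $w=(1+|u|^2/\rho)/2$, with $w=1$ if $\rho=0$. Then

$$\mathbb Ew=1,\qquad 1/w\le2,\qquad |u|^2/w\le2\rho .$$

On each side, draw $M$ independent particles with density $w$ relative to the uniform law. Round the numbers $M/w_i$ up, then add or remove units to obtain positive integers $q_i$ with sum $M^2$. This can be done with

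$$\sum_i|q_i-M/w_i|\le2M+\Big|M^2-\sum_iM/w_i\Big| .$$

Give particle $i$ a block of $q_i$ rows, with $c_i^2=M/(q_iw_i)$. The average of $c^2$ is at most $2$.

We have $q_i(1-c_i)^2\le|q_i-M/w_i|$. Under the sampling law, $1/w_i$ has mean $1$ and variance at most $1$. Therefore

$$\mathbb E\|[1-c]\|^2\le3M^{-1/2},\qquad \mathbb E\|[(1-c)\zeta]\|^2\le3LhM^{-1/2}\lesssim\varepsilon^2/L^2. \tag{6}$$

*Moments.* Let $F$ be a scalar or matrix row variable. The row average of $c^2F$ equals $M^{-1}\sum_iF_i/w_i$, where $F_i$ is the average of $F$ over block $i$. By conditioning on the sampled particles, its mean squared deviation from $\mathbb EF$ is at most $M^{-1}\mathbb E[\|F\|_F^2/w]$. Both expectations here refer to a uniform particle.

Put $\mathfrak m=\mathbb E[|\chi|^4/w]$, which is finite. Lemma A.2(c), $\mathbb E|\chi|^2=Th$ and Cauchy–Schwarz give

$$\mathfrak m\lesssim K\,\mathbb E\big[|\chi|^2(|u|^2+Y)/w\big]\lesssim K\big(\rho Lh+\sqrt{\mathfrak m}\big).$$

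Hence $\mathbb E[|\xi|^2|\chi|^2/w]\le2\rho Th+\mathfrak m\lesssim K\rho Lh+K^2$. In the same way, $\mathbb E[|x_T-\beta g|^4/w]\lesssim L^3\rho+L^6$. By (5), the third term of $\Delta_b$ has second moment $O(\varepsilon^2/L^2)$, and $\mathbb E\Delta'\lesssim\varepsilon^2$.

*Frames.* The matrix $\langle[cu],[cu]\rangle$ is the average of the $M$ independent positive semidefinite matrices $u_iu_i^\top/w_i$. These have mean $I$ and norm at most $2\rho$. The matrix Chernoff inequality [20] bounds the probability of a spectral deviation above $t\le1$ by $2\rho e^{-Mt^2/(6\rho)}$. Thus there is an event $\mathcal E$, of probability at least $3/4$, on which both sides have deviation $O(\sqrt{(k+R)\lambda/M})$. If $\rho=0$, there is nothing to check.

Let $u'$ denote the first $k$ coordinates of $u$. Call a block on side 0 *heavy* if $w_i>M(1+|u_i'|^2)$, and *light* otherwise. Then

$$M^{-2}\sum_{i\text{ heavy}}q_ic_i^2(1+|u_i'|^2)\le1/M . \tag{7}$$

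Record a *site list* $\mathbf p\in(\{1,\dots,N\}\cup\{*\})^M$. It contains the grid point of each light block, and $*$ for each heavy block.

In $[cu]$ on side 0, erase $u'$ on the heavy blocks. Given $\mathbf p$, $\rho$ and the block sizes, the resulting matrix lies in a known linear space of dimension at most $M(R+1)$. This is because $u'$ is determined by the grid point and the prescribed modes. On side 1, each $u_i'$ is zero or a multiple of a coordinate vector. The same dimension bound holds once these coordinates are recorded.

On $\mathcal E$, both matrices have $\|\cdot\|_*\lesssim1$. Round each to a fixed $M^{-1/2}$-net of that ball in its linear space. Let $V^b$ be the frame obtained by setting the normalized singular values to $1$. By (7),

$$\sqrt{Lh}\,\|V^b-[cu]\|_*\lesssim\sqrt{Lh(k+R)\lambda/M}\lesssim\varepsilon/L .$$

All terms in Lemma A.3 are now controlled. Together with Lemma A.4, this gives, for every $z$,

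$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|P'(z)-P_{\theta,U}(z)|^2\big]\lesssim\varepsilon^2 .$$

*Finite description.* Replace the data $(cf,cg)$ by $(f,g)$ on light blocks and by zero on heavy blocks. By (6) and (7), this changes $P'$ by $O(\varepsilon)$ in root mean square. The data rows now have norm at most $1$. Round $\beta$, and the matrices and rescaled activations of each block, as in the Rounding paragraph with $M^2$ rows.

For a given $\mathbf p$, the resulting function belongs to a finite set $\mathcal C_{\mathbf p}$ that does not depend on $(\theta,U)$. The contributions to $\log|\mathcal C_{\mathbf p}|$ are:

* $O(M\lambda)$ for $\rho$, $\beta$, the block sizes and the recorded coordinates;
* $O(MR\lambda)$ for the frames;
* $O(MLh^2\lambda+ML\lambda/\tau)$ for the matrices and activations.

So $\log|\mathcal C_{\mathbf p}|\lesssim MR\lambda$. Averaging over the examples and applying Markov's inequality, we obtain

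$$\Pr\big(\operatorname{dist}(P_{\theta,U},\mathcal C_{\mathbf p})\le C\varepsilon\big)\ge1/2 . \tag{8}$$

*Removing the grid size.* Counting site lists would cost $M\log N$, so we change measure instead. The formula

$$\pi(p)=\frac{1+\sum_{j\le k}\phi_j(p)^2}{(k+1)N}$$

defines a probability measure on the grid. Let $\nu$ draw the $M$ entries of a list independently, taking $*$ with probability $1/2$ and sampling from $\pi$ otherwise. This law does not depend on $(\theta,U)$.

A light point $p$ is sampled with probability $w(p)/N\le M(k+1)\pi(p)$. The law of $\mathbf p$ is therefore at most $(2M(k+1))^M\nu$. So the set of lists in (8) has $\nu$-measure at least $\frac12(2M(k+1))^{-M}$.

Take any subset of $\mathcal P$ whose pairwise distances exceed $2C\varepsilon$. For each list, at most $|\mathcal C_{\mathbf p}|$ of its members are within $C\varepsilon$ of $\mathcal C_{\mathbf p}$. Integrating against $\nu$ bounds the size of the subset by

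$$2\,(2M(k+1))^M\max_{\mathbf p}|\mathcal C_{\mathbf p}|\le e^{O(MR\lambda)} .$$

A maximal such subset is a cover. ∎

#### Step 5: From entropy to generalization

Lemmas A.1 and A.5 prove (3). Substituting the parameters gives

$$\log\mathcal N\big(C\varepsilon,\{e_{\theta,\Phi}\}_\theta,\|\cdot\|_n\big)\lesssim\frac{L^{12}h^6\lambda^3k}{\varepsilon^6}+\frac{L^{16}h^9\lambda^4}{\varepsilon^8}. \tag{9}$$

Let $\varepsilon_0=L^2h^{9/8}\sqrt\lambda\,((k/n)^{1/6}+n^{-1/8})$. We may assume $\varepsilon_0\le1$, since otherwise (2) is trivial.

Call a basis and a sample *good* if (9) holds at every dyadic $\varepsilon\in[1/n,1]$. Dudley's inequality [10, Lemma A.5] bounds the empirical Rademacher complexity of a $[0,2]$-valued class by a constant times $\alpha+n^{-1/2}\int_\alpha^2\sqrt{\log\mathcal N(r)}\,dr$, for any $\alpha\in(0,2]$. For a good pair, the complexity is therefore at most a constant times

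$$\varepsilon_0+\frac{L^6h^3\lambda^{3/2}\sqrt k}{\varepsilon_0^2\sqrt n}+\frac{L^8h^{9/2}\lambda^2}{\varepsilon_0^3\sqrt n}\le3\varepsilon_0 .$$

For each sample, the probability over $\Phi$ of a bad pair is at most $ne^{-4N\lambda}$. By Fubini's theorem and Markov's inequality, the bases for which a random sample is bad with probability above $1/n$ have measure at most

$$n^2e^{-4N\lambda}\le(3n)^{-2N}.$$

These bounds sum over $n\ge1$ to less than $2^{-N}$.

For every remaining basis and every $n$, the expected Rademacher complexity is $O(\varepsilon_0+1/n)=O(\varepsilon_0)$. Squaring is $4$-Lipschitz on $[0,2]$. Symmetrization, the contraction inequality and McDiarmid's inequality now give, with probability at least $1-\delta$,

$$\sup_\theta\Big|\mathbb E\,e_{\theta,\Phi}(z)^2-\frac1n\sum_ie_{\theta,\Phi}(z_i)^2\Big|\lesssim\varepsilon_0+\sqrt{\frac{\log(2/\delta)}n}.$$

Multiplying by $\bar\Lambda^2$ proves (2). ∎

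### A.3 Proof of Theorem 3.2

Every layer and activation preserves functions that are constant on cells. Hence $\mathcal G_\theta(\Pi f)$ is the output of the grid network, and Theorem 3.1 applies to the law of $(\Pi f,\Pi g)$.

The operator $\mathcal G_\theta$ is $\Lambda$-Lipschitz on $L^2$ and fixes $0$. The two numbers $\|\mathcal G_\theta(f)-g\|_{L^2}$ and $\|\mathcal G_\theta(\Pi f)-\Pi g\|_{L^2}$ are therefore at most $2\bar\Lambda$, and they differ by at most

$$\bar\Lambda\big(\|f-\Pi f\|_{L^2}+\|g-\Pi g\|_{L^2}\big).$$

Their expected squares differ by at most $4\sqrt2\,\bar\Lambda^2\gamma\le6\bar\Lambda^2\gamma$. ∎
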